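# What Is a Small Pareto Front Worth? Near-Tight Regret for Many Adaptively Varied Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning with varied objectives* (LVO), a learner chooses among $K$ actions to minimize a changing weighted combination of $d$ sub-objectives. Only actions on the Pareto front are ever needed, so one may hope that the problem is easy when the front has just $k$ actions. We quantify this for adaptively chosen weights and many sub-objectives. For $2\le k\le K\le d/8$ and horizon $T\ge\sqrt k\,dK^2$, the minimax regret is $\tilde\Theta(k^{1/4}\sqrt{dKT})$. A second undominated action thus raises the regret from $\tilde\Theta(\sqrt{KT})$ to $\tilde\Theta(\sqrt{dKT})$. We also determine the cost of not knowing $k$, for $K\le d/8$ and $T\ge d^2K^3$. A learner whose worst-case regret is $B$ when one action dominates all others has regret $\Omega(\max\{B,\sqrt k\,dKT/B\})$ for every $k\ge2$. For each $B\ge\sqrt{KT}$, one computationally inefficient learner attains this for all $k$, up to logarithms. The lower bounds use weights under which the distribution of the learner's observations does not depend on where the front lies.

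**Keywords:** varied objectives, Pareto front, minimax lower bound, adaptive adversary

## 1 Introduction

Ma, Zhang, Ding and Zhou [10] introduced LVO to model tasks whose priorities change over time. Each action has a fixed, unknown vector of $d$ losses. In each round the learner sees a weight vector, which may be adversarial, picks an action, and observes a noisy value of its weighted loss. Their algorithm VaRons has regret $\tilde O(K\sqrt{dT})$, and their lower bound is $\Omega(\sqrt{KT})$.

Neither bound takes account of dominated actions. A cluster operator may have many machine configurations, most of which are beaten in every respect by one of a few others. The experiments in [10] suggest that this structure matters. A baseline that is handed the true Pareto front, and plays from it at random, sometimes outperforms VaRons, notably when the front is small. A real learner has to find the front, which raises the following question:

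*How far can the regret of LVO be reduced when the Pareto front is small but unknown?*

We answer it, up to logarithmic factors, for adaptive weights, $K\le d/8$ and long horizons. Table 1 gives the comparison.

**Table 1: Regret for a front of at most $k$ actions, with adaptive weights, $2\le k\le K\le d/8$ and $T\ge\sqrt k\,dK^2$. Logarithms are omitted.**

| Source | Upper bound | Lower bound |
|---|---|---|
| Ma et al. [10] | $K\sqrt{dT}$ | $\sqrt{KT}$ |
| Jin's method [6] in dimension $dK$ | $K^{3/4}\sqrt{dT}$ | – |
| One $k$-armed bandit [2] per sub-objective | – | $\sqrt{kdT}$ |
| This paper | $k^{1/4}\sqrt{dKT}$ | $k^{1/4}\sqrt{dKT}$ |

Our main contribution is the lower bound. It shows that the number of dominated actions multiplies $d$ in the regret, even when only two actions are useful. We prove it as a trade-off, which also rules out free adaptation. A learner that is minimax optimal for fronts of size $k$ has nearly the same regret on some instance where one action dominates and the weights are irrelevant. The matching upper bounds adapt the repair method of Jin [6] and the technique of regret balancing [13].

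## 2 Problem Formulation

**The LVO problem.** An environment fixes loss vectors $\mathbf L(a)\in[0,1]^d$ for $a\in[K]$, where $K\ge2$. Round $t\in[T]$ has three steps.

1. The environment reveals $\mathbf w_t\in\Delta_{d-1}$. It may use $\mathbf L$, the past rounds and private randomness.
2. The learner draws $a_t$ from a distribution determined by its observations.
3. The learner observes $y_t\in[0,1]$. Its conditional mean given everything so far is $\ell_t(a_t)$, where $\ell_t(a)=\mathbf w_t^\top\mathbf L(a)$.

Action $a'$ *dominates* $a$ if $\mathbf L(a')\le\mathbf L(a)$ coordinatewise and $\mathbf L(a')\ne\mathbf L(a)$. The *Pareto front* is the set of undominated actions. It always contains a minimizer $a_t^*$ of $\ell_t$.

An environment is *flat* if every $\mathbf L(a)$ is a constant vector and the best action is unique. It is then an ordinary bandit problem, and its front has one action.

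**Performance measures.** Let $r_t=\ell_t(a_t)-\ell_t(a_t^*)\ge0$ and $\bar{\mathcal R}_T=\mathbb E\sum_t r_t$. For a learner $\pi$, let $\mathcal R(\pi,k)$ be the supremum of $\bar{\mathcal R}_T$ over environments whose front has at most $k$ actions. We put $\Lambda=\log(2KT)$, and $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$.

**Challenges.** A tight lower bound must overcome three obstacles.

- **Testing is cheaper than learning.** A learner can often detect that an action is useful long before it has estimated that action's $d$ losses. It could then discard the other actions.
- **Dimensions must be reused.** The rate corresponds to $d\sqrt k$ hard $K$-armed problems, but there are only $d$ sub-objectives.
- **Weights leak information.** Weights tailored to the useful actions may reveal which actions those are.

## 3 Our Results

We first present the lower bound and then the algorithms that match it. All proofs are in Appendix A.

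### 3.1 Hiding the Pareto front

We set aside one baseline action and split the others into groups of size $k-1$. One secret group has random loss vectors. All remaining actions have constant loss $1/2$, and the baseline is slightly better than that.

Some sub-objectives act as *offsets*. By reweighting them, the environment can add any small amount to the loss of each action in the secret group, without affecting other actions. For every group, the environment computes what the learner would predict *if that group were the secret one*, and sets the offsets to cancel this prediction. The feedback of every non-baseline action is then a fair coin. Since all groups are treated alike, the offsets reveal nothing either.

The remaining sub-objectives form blocks of dimension about $\sqrt k$. Each block is used for about $k$ episodes. In each episode the weights point along the current estimation error of a random member of the secret group. The direction is encoded so that it is exactly uniform from the learner's point of view.

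**Theorem 3.1.** *There is a universal constant $c>0$ with the following property. Let $2\le k\le K\le d/8$, $T\ge\sqrt k\,d$ and $B>0$. If a learner $\pi$ has regret at most $B$ in every flat environment, then*

$$\mathcal R(\pi,k)\ \ge\ c\,\min\left\{\frac{\sqrt k\,dKT}{B},\ \frac T{\sqrt K}\right\}.$$

*The proof uses only Bernoulli feedback.*

Flat environments have a front of size one, so we may take $B=\mathcal R(\pi,k)$. This gives the minimax bound.

**Corollary 3.2.** *If $2\le k\le K\le d/8$ and $T\ge\sqrt k\,dK^2$, every learner has $\mathcal R(\pi,k)=\Omega(k^{1/4}\sqrt{dKT})$.*

### 3.2 Matching the bound when $k$ is known

Jin's Repair-IX [6] aggregates experts that each guess when a ridge estimate should be corrected. We let each expert also guess the front. Only $k$ of the $K$ estimates then need to be accurate.

For each action, let

$$V_t(a)=I+\sum_{\tau<t:\,a_\tau=a}\mathbf w_\tau\mathbf w_\tau^\top,\qquad u_t(a)=\|\mathbf w_t\|_{V_t(a)^{-1}}\in(0,1].$$

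An *expert* consists of a set $S$ of $k$ actions and a list of at most $M$ *repairs* $(\tau,a,s)\in[n]\times[K]\times\{\pm1\}$, where $n$ is the horizon. It predicts $\hat\ell_t(a)=\mathbf w_t^\top V_t(a)^{-1}\mathbf f_t(a)$, where

$$\mathbf f_t(a)=\sum_{\tau<t:\,a_\tau=a}y_\tau\mathbf w_\tau+\sum_{\text{repairs }(\tau,a,s):\ \tau\le t}\frac{s\alpha}{u_\tau(a)}\,\mathbf w_\tau .$$

> **Algorithm 1: Repair-IX with a guessed front**
>
> **Require:** front size $k$ and horizon $n\le T$. Set $\alpha=(k\Lambda)^{1/4}$ and $M=\lfloor8kd\Lambda/\alpha^2\rfloor$.
>
> For $t=1,\dots,n$:
> 1. Receive $\mathbf w_t$. Each expert recommends a minimizer of $\hat\ell_t(a)-\alpha u_t(a)$ over its set $S$.
> 2. Draw $a_t$ by EXP4-IX [12] over all experts, and observe $y_t$.
> 3. Give EXP4-IX the loss $(y_t+1-\beta_t(a_t))/2$, where $\beta_t(a)=\min\{1,2\alpha u_t(a)\}$.
>
> If $k=1$, use instead the $K$ constant experts and the loss $y_t$.

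**Theorem 3.3.** *Suppose the front has at most $k$ actions. With probability $1-O(e^{-3\Lambda})$, Algorithm 1 satisfies*

$$\sum_{t\le n}r_t=O\left(k^{1/4}\sqrt{dKn}\,\Lambda^{3/4}+\sqrt{kKn\Lambda}\right).$$

*For $k=1$ the bound is $O(\sqrt{Kn\Lambda})$. Both bounds also hold in expectation.*

**Remark 1 (Minimax optimality).** The second term is dominated by the first when $k\le d^2$. In the regime of Corollary 3.2, the minimax regret is therefore $\tilde\Theta(k^{1/4}\sqrt{dKT})$. A learner that is told $k$ actions containing the front faces the case $K=k$. This knowledge is thus worth a factor $\tilde\Theta(\sqrt{K/k})$.

Algorithm 1 takes exponential time. For bounded $k$, VaRons itself matches Corollary 3.2 up to $\sqrt{\log T}$ once its learning rate is increased.

**Proposition 3.4.** *Let $E=8d\log(1+T/64)+8$. If the front has at most $k$ actions, VaRons with $\gamma=2\sqrt{KT/(kE)}$ has $\bar{\mathcal R}_T\le2\sqrt{kKTE}$.*

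### 3.3 Matching the bound when $k$ is unknown

Fix $B\ge\sqrt{KT}$ and use $Z=\lceil\log_2K\rceil+1$ levels. For $0\le j<Z$ put $k_j=\min\{2^j,K\}$. Let $B_0=B$, and let $B_j=\max\{B,k_j^{1/4}\sqrt{dKT}\}$ for $j\ge1$.

> **Algorithm 2: Balancing over front sizes**
>
> For stages $i=0,1,\dots$, until round $T$:
> 1. Choose probabilities $\rho_j\propto B_j^{-2}$ on $i\le j<Z$. Set $U=C\Lambda^{3/2}B_i$ for a large universal constant $C$.
> 2. For each such $j$, start a fresh copy of Algorithm 1 with front size $k_j$ and horizon $n_j=\min\{T,\lceil2\rho_jT+3\Lambda\rceil\}$. A copy plays arbitrarily beyond its horizon.
> 3. In each round, receive $\mathbf w_t$, draw $j_t\sim\rho$, and let copy $j_t$ play and update. Let $Y_j$ be the total feedback received by copy $j$.
> 4. End the stage once $|Y_j-(\rho_j/\rho_i)Y_i|>4U$ for some $j>i$.

**Theorem 3.5.** *Let $K\le d^2$, $T\ge dK$ and $B\ge\sqrt{KT}$. Algorithm 2 has $\mathcal R(\pi,1)=\tilde O(B)$ and, for all $2\le k\le K$ simultaneously,*

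$$\mathcal R(\pi,k)=\tilde O\left(\max\left\{B,\ \sqrt k\,dKT/B\right\}\right).$$

**Remark 2 (All achievable guarantees).** Let $K\le d/8$ and $T\ge d^2K^3$. Given any learner, put $B=\max\{\mathcal R(\pi,1),\sqrt{KT}\}$. The $\Omega(\sqrt{KT})$ bandit lower bound [2] gives $B=\Theta(\mathcal R(\pi,1))$. The first term in Theorem 3.1 is then the smaller one, so

$$\mathcal R(\pi,k)=\Omega\left(\max\{B,\ \sqrt k\,dKT/B\}\right)\qquad\text{for all }2\le k\le K.$$

Thus Algorithm 2, with a suitable $B$, matches any given learner at every front size, up to logarithms.

## 4 Related Work

LVO is a linear contextual bandit of dimension $dK$, and VaRons follows the reduction of Foster and Rakhlin [5]. The closest work is that of Jin [6]. He shows that the minimax regret for adaptive menus of $K\le D$ vectors in $\mathbb R^D$ is $\tilde\Theta(K^{1/4}\sqrt{DT})$ when $T\ge D^2$. Algorithm 1 and its analysis are a modification of his. Correlating a hidden action with the posterior error, so that dimensions can be reused, is also the idea behind his lower bound.

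His construction chooses a separate feature vector for each action and may make any action optimal. It does not provide a shared weight vector or a small front. The new ingredient here is the exact cancellation that keeps one fixed front hidden throughout the game. To handle bounded feedback, we replace Gaussian posteriors by a sign version of Rosenblatt's transformation [14].

Few useful actions have been studied in tabular models. Azizi et al. [3] consider sequences of bandit tasks with a small set of optimal arms. For $d$ i.i.d. contexts that fall into $k$ classes with identical rewards, the minimax regret is $\tilde\Theta(\sqrt{k(d+K)T})$ [8, 9]. There $d$ and $K$ add. Corollary 3.2 shows that they multiply when objectives are mixed adaptively.

Regret trade-offs of product form are known for favoured arms [7], nested policy classes [11] and nested dimensions [15]. Like those results, Theorem 3.1 starts from the fact that low regret on easy instances limits exploration. Algorithm 2 is an instance of randomized regret balancing with elimination [13].

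## 5 Conclusion and Future Work

For adaptive weights, $K\le d/8$ and long horizons, we have determined up to logarithms what a small Pareto front is worth, whether or not its size is known. Two cases are not settled here. The first is $K\gg d$, where there are too few sub-objectives to give each action an offset. The second is weights fixed in advance, since our offsets react to the feedback. We also do not give an efficient algorithm attaining the factor $k^{1/4}$.

# Supplementary Materials

## A Theoretical Analysis

### A.1 Proof of Theorem 3.1

We write $h$ for differential entropy and use three standard facts.

- **(F1)** A real random variable with a density satisfies $h(X)\le\log(2e\,\mathbb E|X|)$.
- **(F2)** If the density of $\theta$ is $e^{-\|\theta\|_2^2/2}$ times a log-concave function, then $\operatorname{Var}\langle\theta,x\rangle\le\|x\|_2^2$ for every $x$ (Brascamp and Lieb [4]).
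- **(F3)** For $p,p'\in[1/4,3/4]$, the Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le\frac{16}3(p-p')^2$.

The first lemma turns a vector of high entropy into uniform signs that are correlated with it.

**Lemma A.1.** *Let $\theta$ have a positive continuous density $\nu$ on $[-1,1]^b$. Let $m_l$ be the conditional median of $\theta_l$ given $\theta_{<l}$, and define $\phi_\nu(\theta)_l=\operatorname{sign}(\theta_l-m_l)$. Then $\phi_\nu(\theta)$ is uniform on $\{\pm1\}^b$, and*

$$\frac1b\,\mathbb E\langle\theta,\phi_\nu(\theta)\rangle\ge\frac1{2e}\,e^{h(\nu)/b}.$$

*Proof.* The $l$-th sign is fair given $\theta_{<l}$, which determines $m_l$ and the earlier signs. This proves uniformity and gives $\mathbb E[\theta_l\,\phi_\nu(\theta)_l]=\mathbb E|\theta_l-m_l|$. By (F1), and since conditioning reduces entropy, this is at least $e^{h(\theta_l\mid\theta_{<l})}/(2e)$. Average over $l$, and apply Jensen's inequality and the chain rule. □

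**Parameters.** Let $K'$ be the least power of two that is at least $K$, and set

$$q=k-1,\quad G=\Big\lfloor\frac{K-1}q\Big\rfloor,\quad b=\lceil\sqrt q\,\rceil,\quad D=\lfloor d/2\rfloor,\quad I=\Big\lfloor\frac{D-K'}b\Big\rfloor,\quad J=\lceil q/2\rceil .$$

Since $K'\le2K-2$ and $K\le d/8$, we have $D-K'\ge d/4\ge b$, so $I\ge d/(8b)$. Also $Gq\ge K/4$ and $b\le2\sqrt q$. Hence

$$IJ\le d\sqrt q\le T,\qquad GqIJ\ge\sqrt k\,dK/200.\tag{1}$$

Put

$$\sigma=\min\Big\{\frac1{4\sqrt K},\ 10^{-10}\,\frac{GqIJ}B\Big\},\qquad\Delta=\frac\sigma{100},\qquad\bar n=10^{-8}\,\frac q{\sigma^2}.$$

Action $K$ is the baseline, with loss $1/2-\Delta$ on every sub-objective. Choose disjoint groups $\mathcal G_1,\dots,\mathcal G_G\subseteq[K-1]$, each of size $q$.

**Signed coordinates.** We describe each non-baseline action by $\mathbf u(a)\in[-1,1]^D$, and each weight vector by $\mathbf z\in\mathbb R^D$ with $\|\mathbf z\|_1\le1$. Index $2D$ sub-objectives by pairs $(l,\pm)$, and set

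$$L_{l,\pm}(a)=\frac{1\mp u_l(a)}2,\qquad w_{l,\pm}=\max\{\pm z_l,0\}+\frac{1-\|\mathbf z\|_1}{2D}.$$

If $d$ is odd, the last sub-objective has weight $0$, and non-baseline actions have loss $1/2$ on it. Then $\mathbf w\in\Delta_{d-1}$ and $\mathbf w^\top\mathbf L(a)=\frac12-\frac12\langle\mathbf u(a),\mathbf z\rangle$.

Among the $D$ coordinates, choose $I$ disjoint blocks of size $b$ and $K'$ further offset coordinates. All vectors vanish on any remaining coordinates. Let $H\in\{\pm1\}^{K'\times K'}$ be a Hadamard matrix, so its rows are orthogonal.

**The worlds.** In world $0$, every $\mathbf u(a)$ is zero. This world is flat.

In world $g\in[G]$, we set $\mathbf u(a)=0$ for $a\notin\mathcal G_g$. For $a\in\mathcal G_g$, the offset part of $\mathbf u(a)$ is row $a$ of $H$, and its part in block $i$ is a random vector $\theta_{i,a}$. These vectors are drawn independently before the game, with density $\nu_0(\theta)\propto e^{-\|\theta\|_2^2/2}$ on $[-1,1]^b$. The baseline dominates all other actions outside $\mathcal G_g$, so the front has at most $k$ actions.

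**The weights.** There are $IJ$ episodes of $\lfloor T/(IJ)\rfloor$ rounds each, with $J$ consecutive episodes for each block. They cover at least $T/2$ rounds. Any leftover rounds use $\mathbf z=0$.

Each episode starts with the choice of a direction $x\in\{\pm1\}^b$. The *public history* $\mathcal H_t$ consists of the directions chosen up to round $t$, and the actions and feedback before round $t$.

In a round $t$ of an episode of block $i$, the vector $\mathbf z_t$ equals $\sigma x/b$ on block $i$, equals $-\sigma H^\top\mu_t/K'$ on the offset coordinates, and is zero elsewhere. Here $\mu_t\in[-1,1]^{K'}$ is a function of $\mathcal H_t$, defined below, which vanishes outside the groups. By Cauchy–Schwarz,

$$\|\mathbf z_t\|_1\le\sigma(1+\|\mu_t\|_2)\le\sigma(1+\sqrt K)\le1.$$

Feedback is Bernoulli. In world $g$, an action $a\in\mathcal G_g$ has

$$\ell_t(a)=\frac12-\frac\sigma2\big(v_t(a)-\mu_t(a)\big)\in\Big[\frac14,\frac34\Big],\qquad v_t(a):=\frac{\langle\theta_{i,a},x\rangle}b\in[-1,1].\tag{2}$$

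*Directions.* In world $0$, the directions are independent and uniform. In world $g$, each episode has a private *label* $(A,\xi)$, drawn independently and uniformly from $\mathcal G_g\times\{\pm1\}$. An action is *fresh* in an episode if no earlier label in that block names it.

If $A$ is not fresh, $x$ is drawn uniformly and independently. If $A$ is fresh, then

$$x=\xi\,\phi_\nu(\theta_{i,A}).$$

Here $\nu$ is proportional to $\nu_0$ times the likelihoods, under (2), of the feedback to all earlier plays of $A$ in block $i$. For a given $A$, this density is a function of the public history.

*Offsets.* For every $g\in[G]$ and every $a\in\mathcal G_g$, define

$$\mu_t(a)=\mathbb E_g[v_t(a)\mid\mathcal H_t].\tag{3}$$

The expectation is computed in world $g$ for a learner that plays uniformly at random, with value $0$ on histories of probability zero. It involves only offsets of earlier rounds, so the recursion is well defined. **The same function $\mu_t$, with entries for all groups, is used in every world.** In particular, all of the learner's observations are functions of the public history, and these functions do not depend on the world.

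**Lemma A.2.** *In world $g\in[G]$, the following hold for every learner.*

1. *Equation (3) holds for $a\in\mathcal G_g$.*
2. *Given the public history at any time and the labels used so far, the vectors $\theta_{i,a}$ are independent. Conditioning on later labels changes nothing.*
3. *Until a label in block $i$ has named $a$, the conditional density of $\theta_{i,a}$ in part 2 is proportional to $\nu_0$ times the likelihoods of its plays in that block. This density satisfies the hypotheses of Lemma A.1 and (F2).*

*Proof.* The joint density of the parameters, labels and public history is a product of priors, action probabilities, feedback likelihoods and direction factors. The action probabilities depend only on the public history, so they cancel in Bayes' formula. This proves part 1.

Given the labels and the history, each feedback likelihood involves at most one $\theta_{i,a}$. Each direction factor is either $2^{-b}$ or $\mathbf 1\{x=\xi\phi_\nu(\theta_{i,A})\}$. No factor involves a later label, except that label's own prior. This proves part 2 and the formula in part 3. The likelihoods are positive and affine in $\theta_{i,a}$, hence continuous and log-concave. □

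**Lemma A.3 (Exact hiding).** *For every learner, the public history has the same distribution in all worlds $0,1,\dots,G$.*

*Proof.* We compare the conditional law of each new entry given the earlier ones. Directions are uniform in every world, by Lemmas A.1 and A.2. Actions follow the learner's rule in every world.

An action outside the secret group has the same feedback law as in world $0$. In world $g$, the action $a_t$ is independent of the parameters given $\mathcal H_t$. So if $a_t\in\mathcal G_g$, then (2) and (3) give $\Pr(y_t=1\mid\mathcal H_t,a_t)=1/2$, again as in world $0$. □

Let $\bar{\mathbb E}$ denote expectation in the following experiment. Pick $g\in[G]$ and a round $t$ of the episodes independently and uniformly, and run the game in world $g$. Write $i$, $x$ and $(A,\xi)$ for the block, direction and label of the episode containing $t$.

In world $0$ each non-baseline play costs $\Delta$. The expected number of such plays is therefore at most $B/\Delta$. By Lemma A.3 and the choice of $\sigma$,

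$$\bar{\mathbb E}[\text{number of plays of }\mathcal G_g\text{ in the episode containing }t]\le\frac B{\Delta\,GIJ}\le\bar n.\tag{4}$$

The next two lemmas show that the labelled action has a constant signal, and that its offset removes little of it.

**Lemma A.4.** $\bar{\mathbb E}[\mathbf 1\{\xi=1\}\,v_t(A)]\ge1/(8e)$.

*Proof.* Let $F$ be the event that $A$ is fresh. It depends only on the labels and the episode, and it has probability at least $1-(J-1)/q\ge1/2$. On $F$, let $\nu$ be the density used to form $x$.

Fix $g$, $t$ and all labels so that $F$ holds. Follow the conditional density of $\theta_{i,A}$ from the start of the game to the start of this episode. Initially $\nu_0\le(2e^{-1/2})^{-b}$, so $h(\nu_0)\ge b(\log2-\frac12)\ge0.19\,b$.

By Lemma A.2, the density changes only in rounds $\tau$ of block $i$ with $a_\tau=A$. In such a round, the expected drop in entropy is the conditional mutual information between $\theta_{i,A}$ and $y_\tau$. By (F3) and (F2), it is at most

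$$\frac{16}3\operatorname{Var}\big(\ell_\tau(A)\big)\le\frac{16}3\cdot\frac{\sigma^2}4\cdot\frac1b=\frac{4\sigma^2}{3b},$$

where the variance is taken under the current conditional density.

Let $N$ be the number of these rounds. The action $A$ is uniform on $\mathcal G_g$ and independent of the earlier episodes. So (4) gives $\bar{\mathbb E}N\le J\bar n/q\le\bar n$, and hence $\bar{\mathbb E}[N\mid F]\le2\bar n$. Since $q\le b^2$,

$$\bar{\mathbb E}[h(\nu)\mid F]\ge0.19\,b-\frac{8\sigma^2\bar n}{3b}\ge0.$$

Outside $F$, the direction is independent and uniform, and contributes zero. The sign $\xi$ is independent of $(F,\nu,\theta_{i,A})$. Lemma A.1 and Jensen's inequality now give

$$\bar{\mathbb E}[\mathbf 1\{\xi=1\}v_t(A)]\ge\frac12\,\bar{\mathbb E}\Big[\mathbf 1_F\,\frac{e^{h(\nu)/b}}{2e}\Big]\ge\frac1{8e}.\qquad\square$$

**Lemma A.5.** $\bar{\mathbb E}[\mathbf 1\{\xi=1\}\,\mu_t(A)]\le0.014$.

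*Proof.* Given the parameters, $x$ and $-x$ have the same law. So $\mathbb E_g\mu_t(a)=\mathbb E_gv_t(a)=0$ for $a\in\mathcal G_g$. The quantity to be bounded is therefore $\bar{\mathbb E}f$, where

$$f=\mathbf 1\{\xi=1\}\mu_t(A)-\frac1{2q}\sum_{a\in\mathcal G_g}\mu_t(a).$$

We have $|f|\le3/2$. For each fixed public history, $f$ averages to zero over the $2q$ labels.

Let $\mathcal E$ be the event that $\mathcal G_g$ is played at most $300\bar n$ times in this episode before round $t$. By (4) and Markov's inequality, $\bar{\mathbb E}[f\mathbf 1_{\mathcal E^c}]\le0.005$.

Now fix $g$ and $t$, and condition on the public history and labels of the earlier episodes. Define the *record* to be $x$ together with this episode's actions and feedback. We cut it just before the feedback to the first play that takes the count for $\mathcal G_g$ above $300\bar n$. The record determines $\mathcal E$, and on $\mathcal E$ it determines $\mathcal H_t$. Let $N_a$ be the number of feedback values for action $a$ in the record, so that $\sum_{a\in\mathcal G_g}N_a\le300\bar n$.

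Let $P_{a,s}$ be the law of the record given the label $(a,s)$. Let $Q$ be its law when $x$ is instead uniform and independent of the parameters, with all other rules unchanged. If $a$ is not fresh, then $P_{a,s}=Q$.

If $a$ is fresh, Lemmas A.1 and A.2 show that $\big(x,(\theta_{i,a'})_{a'\ne a}\big)$ has the same law in both experiments. Couple the experiments so that these variables agree. On any common history, the feedback means then differ only for action $a$, and by at most $\sigma$. Joint convexity of divergence, the chain rule and (F3) give

$$\mathrm{KL}(Q\,\|\,P_{a,s})\le\tfrac{16}3\,\sigma^2\,\mathbb E_QN_a.$$

By the inequalities of Pinsker and Jensen,

$$\frac1{2q}\sum_{a,s}\mathrm{TV}(Q,P_{a,s})\le\sqrt{\frac83\cdot\frac{300\,\sigma^2\bar n}q}=\sqrt{8\cdot10^{-6}}<0.003.$$

Under $Q$ with an independent uniform label, $f\mathbf 1_{\mathcal E}$ has mean zero. Its range has length at most $3$, so its true conditional mean is at most $0.009$. Averaging this bound and adding $0.005$ proves the lemma. □

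**Proof of Theorem 3.1.** By Lemma A.3, the learner's expected loss in any round is at least $1/2-\Delta$ in every world. Compare it with action $A$ when $\xi=1$, and with the baseline otherwise. By (2) and Lemmas A.4 and A.5,

$$\bar{\mathbb E}\,r_t\ge\frac\sigma2\,\bar{\mathbb E}\big[\mathbf 1\{\xi=1\}(v_t(A)-\mu_t(A))\big]-\Delta\ge\frac\sigma2\Big(\frac1{8e}-0.014\Big)-\frac\sigma{100}\ge\frac\sigma{200}.$$

The regret averaged over $g$ and the parameters is thus at least $\sigma T/400$. Some fixed $g$ and fixed parameter values attain this bound. They define an admissible environment whose front has at most $k$ actions. The definition of $\sigma$ and (1) complete the proof. □

### A.2 Proof of Theorem 3.3

The argument follows Jin [6], with the potential summed only over a set containing the front. Let $\delta=e^{-3\Lambda}$.

We use the following consequence of Neu's guarantee for EXP4-IX [12]. Suppose there are $N\ge2/\delta$ experts, and that the recommendations and the losses in $[0,1]$ may depend on the past. With probability at least $1-\delta$, suitably tuned EXP4-IX has regret $O(\sqrt{Kn\log N})$ against all experts simultaneously. Duplicating experts ensures $N\ge2/\delta$.

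To apply this, imagine that feedback is drawn for every action before $a_t$ is chosen. By Azuma's inequality and a union bound over experts, the same regret bound holds for the conditional mean losses with probability $1-O(\delta)$. This already proves the case $k=1$.

**Lemma A.6.** *Fix a set $S$ of $k$ actions. With probability at least $1-\delta$, some expert with set $S$ satisfies $|\hat\ell_t(a)-\ell_t(a)|\le\alpha u_t(a)$ for all $t\le n$ and $a\in S$.*

*Proof.* We build the list of repairs along the run, and omit time indices. Put $\mathbf e(a)=\mathbf f(a)-V(a)\mathbf L(a)$. The prediction error is $\varepsilon(a)=\mathbf w^\top V(a)^{-1}\mathbf e(a)$.

In round $t$, while some $a\in S$ has $|\varepsilon(a)|>\alpha u(a)$, append the repair $(t,a,-\operatorname{sign}\varepsilon(a))$. This changes $\|\mathbf e(a)\|^2_{V(a)^{-1}}$ by $\alpha^2-2\alpha|\varepsilon(a)|/u(a)<-\alpha^2$, so the loop ends. With $R$ the number of repairs so far, define

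$$W=e^{\alpha^2R/2}\prod_{a\in S}\frac{\exp\big(\frac12\|\mathbf e(a)\|^2_{V(a)^{-1}}\big)}{\sqrt{\det V(a)}}.$$

Repairs do not increase $W$. As in [1], the factor for action $a$ equals

$$(2\pi)^{-d/2}\int_{\mathbb R^d}\exp\big(\mathbf v^\top\mathbf e(a)-\tfrac12\mathbf v^\top V(a)\mathbf v\big)\,d\mathbf v.$$

Playing $a$ adds $(y_t-\ell_t(a))\mathbf w_t$ to $\mathbf e(a)$ and $\mathbf w_t\mathbf w_t^\top$ to $V(a)$. By Hoeffding's lemma, the integrand does not increase in conditional expectation. So $W$ is a supermartingale. Initially $\mathbf e(a)=-\mathbf L(a)$, so $W\le e^{kd/2}$.

Since $\det V(a)\le(1+n)^d$, Markov's inequality gives, with probability at least $1-\delta$,

$$\alpha^2R\le kd+kd\log(1+n)+2\log(1/\delta)\le8kd\Lambda.$$

The list then has at most $M$ entries, so it belongs to an expert. □

**Proof of Theorem 3.3.** Take $S$ to contain the front. Let $\tilde a_t$ be the recommendation of the expert in Lemma A.6. Then

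$$\ell_t(\tilde a_t)-2\alpha u_t(\tilde a_t)\le\hat\ell_t(\tilde a_t)-\alpha u_t(\tilde a_t)\le\hat\ell_t(a_t^*)-\alpha u_t(a_t^*)\le\ell_t(a_t^*).$$

Hence $\ell_t(\tilde a_t)-\ell_t(a_t^*)\le\beta_t(\tilde a_t)$, and so

$$r_t\le\big[(\ell_t-\beta_t)(a_t)-(\ell_t-\beta_t)(\tilde a_t)\big]+\beta_t(a_t).$$

The bracketed terms sum to twice the regret of EXP4-IX in mean losses, which is $O(\sqrt{Kn\log N})$. There are at most $K^k(2Kn+1)^M$ experts before duplication, so $\log N=O(k\Lambda+\sqrt k\,d\Lambda^{3/2})$.

Since $u^2\le2\log(1+u^2)$ for $u\le1$, the matrix determinant lemma gives

$$\sum_tu_t(a_t)^2\le2\sum_a\log\det V_{n+1}(a)\le2dK\Lambda.$$

By Cauchy–Schwarz, $\sum_t\beta_t(a_t)=O(\alpha\sqrt{dKn\Lambda})$. Substituting $\alpha$ proves the bound. The failure event adds $O(n\delta)=O(1)$ to the expectation. □

### A.3 Proof of Proposition 3.4

VaRons plays $p_t(a)=1/(\gamma(\hat\ell_t(a)+\lambda))$, where $\hat\ell_t$ now denotes its own estimate and $\lambda$ normalizes $p_t$. Put $\varepsilon_t=\hat\ell_t-\ell_t$. Lemma A.3 of [10] bounds the expected excess squared loss on each action's rounds by $E$. That is, $\mathbb E\sum_tp_t(a)\varepsilon_t(a)^2\le E$ for every $a$.

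Substituting $\hat\ell_t(a)=1/(\gamma p_t(a))-\lambda$ gives

$$\sum_ap_t(a)\ell_t(a)-\ell_t(a_t^*)=\frac K\gamma-\sum_ap_t(a)\varepsilon_t(a)+\Big[\varepsilon_t(a_t^*)-\frac1{\gamma p_t(a_t^*)}\Big].$$

The bracket is at most $\frac\gamma4p_t(a_t^*)\varepsilon_t(a_t^*)^2$, and $a_t^*$ ranges over at most $k$ fixed actions. Sum over $t$ and apply Cauchy–Schwarz to the middle term:

$$\bar{\mathcal R}_T\le\frac{KT}\gamma+\sqrt{KTE}+\frac{\gamma kE}4\le2\sqrt{kKTE}.\qquad\square$$

### A.4 Proof of Theorem 3.5

Suppose the front has at most $k$ actions, and let $j^*=\lceil\log_2k\rceil$. Consider a stage $i$. Since $B_j$ is nondecreasing in $j$,

$$\frac{(B_i/B_j)^2}Z\le\rho_j\le(B_i/B_j)^2,\qquad\rho_j\le\rho_i.$$

Let $R_j$ be the sum of $r_t$ over the rounds played so far by copy $j$. Let $D_j=Y_j-\rho_j\sum_t\ell_t(a_t^*)$, where the sum runs over all rounds of the stage so far. The test statistic in step 4 equals $|D_j-(\rho_j/\rho_i)D_i|$.

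**Lemma A.7.** *With probability $1-O(1/T)$, throughout every stage $i$, we have $|D_j-R_j|\le U$ for all $j\ge i$, and $R_j\le U$ for all $j\ge\max\{i,j^*\}$.*

*Proof.* The process $D_j-R_j$ is a martingale with increments bounded by $2$. By the maximal form of Azuma's inequality, it stays within $O(\sqrt{T\Lambda})\le U$ with probability $1-e^{-3\Lambda}$. By Chernoff's bound, copy $j$ is called at most $n_j$ times with the same probability.

Each copy faces an admissible environment on its own rounds. Since $r_t\ge0$, Theorem 3.3 also covers runs that stop early. As $k_j\le d^2$, it gives for $j\ge\max\{j^*,1\}$

$$R_j=O\Big(\Lambda\,k_j^{1/4}\sqrt{dK(\rho_jT+\Lambda)}\Big)=O\big(\Lambda B_i+\Lambda^{3/2}B\big).$$

Here we used $\rho_j\le(B_i/B_j)^2$ and $k_j^{1/4}\sqrt{dK}\le\sqrt{KT}\le B$. For $j=j^*=0$, it gives $R_0=O(\sqrt\Lambda\,B)$. Both bounds are at most $U$ when $C$ is large. A union bound over at most $Z^2\le4K^2$ pairs $(i,j)$ finishes the proof. □

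**Proof of Theorem 3.5.** Work on the event of Lemma A.7. In stage $j^*$, every $|D_j|$ is at most $2U$, so the test never fires. No later stage is reached, and this stage costs at most $ZU$.

Now let $i<j^*$, and consider the stage up to its penultimate round. The test has not fired and $|D_{j^*}|\le2U$, so $(\rho_{j^*}/\rho_i)D_i\le6U$. For every $j\ge i$,

$$R_j\le U+D_j\le5U+\frac{\rho_j}{\rho_i}D_i\le5U+\frac{6U\rho_j}{\rho_{j^*}}.$$

Summing over $j$ and adding the last round, the stage costs at most

$$1+5ZU+\frac{6U}{\rho_{j^*}}\le1+11ZU\Big(\frac{B_{j^*}}{B_i}\Big)^2.$$

Since $U=\tilde O(B_i)$ and $B_i\ge B$, each of the at most $Z$ stages costs $\tilde O(B_{j^*}^2/B)$. The failure event adds $O(1)$ in expectation.

For $k=1$ we have $B_{j^*}=B$. For $k\ge2$ we have $k_{j^*}\le2k$, so $B_{j^*}^2/B\le\max\{B,\sqrt{2k}\,dKT/B\}$. □
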